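\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}

\title{Higher Order Kernel Mean Embeddings Capture\\ Everything That Can Be Learnt About a Filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A filtration is observed only through some encoding of the available information, and many encodings generate the same filtration. We ask which properties of a process and its filtration are independent of the encoding and can be estimated consistently from data. We prove that all of them are functions of the \emph{higher order kernel mean embeddings} (KMEs) of Salvi et al. Conversely, sequential kernel ridge regression estimates the KMEs of every order from a single stationary ergodic trajectory. The KMEs are therefore a complete learnable invariant, and we show that no finite number of orders is enough. For finite-valued data the same holds once the process is augmented with the conditional probability of the symbol just observed. This is the counterpart, for non-invertible dynamical systems, of the Ornstein--Weiss theorem that entropy is the only finitely observable invariant. As consequences, no consistent test decides whether a filtration is standard in the sense of Vershik, and a covariate changes a filtration detectably exactly when it Granger-causes the process.
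\end{abstract}

\section{Introduction}

The value of a sequential decision problem depends on the law of the underlying process $X$ and on what is known at each time, that is, on a filtration $\F$. Salvi, Lemercier, Liu, Horvath, Damoulas and Lyons \cite{salvi} brought this structure within the reach of kernel methods. They embed the conditional laws of $X$ in a Hilbert space, treat the result as a new process, and repeat. This gives a hierarchy of higher order KMEs and maximum mean discrepancies (MMDs).

How much of a filtration does the hierarchy capture? It does not capture all of it. Over an infinite time axis, filtrations have subtle invariants that no finite window reveals, such as Vershik's standardness \cite{vershik}. A growing sample eventually covers every window, so a better statistic might conceivably recover some of these invariants. The question is thus whether \emph{any} consistent procedure can learn something about $(X,\F)$ that the higher order KMEs miss.

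We prove that none can. We call a functional a \emph{learnable invariant} if it does not depend on how the information is encoded and has a consistent estimator (Sec.~\ref{sec:def}). The KMEs of all orders are learnable from one trajectory (Sec.~\ref{sec:est}), and every learnable invariant is a function of them (Sec.~\ref{sec:real}). For finite-valued data exactly one more coordinate has to be embedded (Sec.~\ref{sec:finite}). Both results rest on a description of enlargements of a filtration that no test can detect (Sec.~\ref{sec:local}). We extend the results to mixing processes and to independent sample paths (Sec.~\ref{sec:ext}), and show that every order is needed (Sec.~\ref{sec:strict}). Sec.~\ref{sec:app} draws consequences for hypothesis testing, option pricing and causal inference. Table~\ref{tab} summarises the main results.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
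\toprule
Data & Invariance & Complete learnable invariant\\
\midrule
finite-valued & all invertible recodings & entropy (Ornstein and Weiss \cite{ow})\\
finite-valued & recodings that preserve $(X,\F)$ & higher order KMEs of $(X,p)$ (Thm.~\ref{thm:finite})\\
real-valued & recodings that preserve $(X,\F)$ & higher order KMEs of $X$ (Thm.~\ref{thm:real})\\
\bottomrule
\end{tabular}
\caption{\small What one ergodic trajectory can reveal. Here $p_t$ is the conditional probability, given the past, of the symbol observed at time $t$.}
\label{tab}
\end{table}

\subsection{Related work}

Iterated conditional laws go back to Aldous \cite{aldous} and Hoover and Keisler \cite{hk}. Bonnier, Liu and Oberhauser \cite{blo} represent them by signatures, and \cite{salvi} gives the kernel formulation, with a consistency theorem for the second order from independent sample paths. Consistent estimation in adapted Wasserstein distance from independent paths is due to \cite{bbbw}. Our canonical process (App.~\ref{app:canon}) is a stationary form of the nested distribution and the information process of \cite{pp,bbp}, and joining two processes over it is a form of the amalgamation in \cite{hk}. These works identify what the hierarchy determines. They do not limit what other statistics can determine.

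In ergodic theory, learnable functionals are called \emph{finitely observable}. Ornstein and Weiss \cite{ow} proved that every finitely observable isomorphism invariant of finite-valued aperiodic ergodic processes is a continuous function of the entropy. Gutman and Hochman \cite{gh} sharpened this by showing that a system cannot be told apart from a zero-entropy extension of it. Our Thm.~\ref{thm:local} is a causal counterpart of their theorem, and its diagonal scheme is modelled on these two papers. Their recodings may look into the future, and so do not preserve the filtration. The recodings that do preserve it are the isomorphisms of one-sided shifts. These have many more invariants, among them the Jacobian \cite{pw}, the tree of preimages \cite{hr}, and Vershik's finite and asymptotic invariants \cite{vershik}. To our knowledge it was not known which of this information is finitely observable.

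Three further ideas are borrowed. Combining regret bounds with stationarity is the standard route to universal prediction \cite{algoet,gl}, and regret bounds for ridge regression are classical \cite{vovk}. Hiding information in the remote digits of a real covariate is the device behind the hardness theorem of Shah and Peters \cite{sp}. The stationary queue in our coding lemma is that of Loynes \cite{loynes}.

\section{Preliminaries}

Throughout, $K\subset\mathbb{R}^d$ is compact, and $\mathcal{P}(C)$ is the space of probability measures on $C$ with the weak topology. Identities between random variables or $\sigma$-algebras hold up to null sets.

\subsection{The signature transform}

Let $H$ be a separable Hilbert space. We identify $v=(v_0,\dots,v_T)\in H^{T+1}$ with the piecewise linear path in $\mathbb{R}\oplus H$ through $(-1,0),(0,v_0),\dots,(T,v_T)$. Its signature $\Sig(v)$, the sequence of its iterated integrals, lies in the separable Hilbert space $\bigoplus_{k\ge0}(\mathbb{R}\oplus H)^{\otimes k}$. We use two standard facts \cite{ko,blo}.
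\begin{itemize}
\item[(S1)] $\Sig$ is Lipschitz on bounded sets, and $\norm{\Sig(v)}\le e^{(T+1)(1+2c)}$ if $\max_t\norm{v_t}\le c$.
\item[(S2)] For compact $C\subset H^{T+1}$, the map $P\mapsto\int\Sig\,dP$ is injective on $\mathcal{P}(C)$, and hence a homeomorphism onto its image.
\end{itemize}
The first follows from the factorial decay of iterated integrals. The second follows from the shuffle identity and the Stone--Weierstrass theorem.

\subsection{Streams and filtrations}

A \emph{stream} is a stationary ergodic process $W_t=(X_t,Z_t)$, $t\in\mathbb{Z}$, with values in $K\times[0,1]$, whose pasts $W_{\le t}=(W_t,W_{t-1},\dots)$ are almost surely pairwise distinct. The last condition, \emph{aperiodicity}, only excludes processes that cycle through a fixed finite word. It implies that the law of $W_{\le0}$ has no atoms. A stream is \emph{finite} if $W_0$ takes finitely many values.

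We think of $X$ as the process of interest and of $Z$ as all other available information. Covariates in any standard Borel space are included through a fixed Borel injection into $[0,1]$. The filtration of $W$ is $\F_t=\sigma(W_{\le t})$. Taking $X$ constant amounts to studying the filtration alone.

A process $B$ is \emph{adapted} to $W$ if $B_t=b(W_{\le t})$ for a single Borel map $b$. An \emph{encoding} of $(X,\F)$ is a stream $(X,Z')$ that is adapted to $W$ and has the same filtration, or any stream with the law of such a pair.

Let $V$ be a stream with filtration $\G$. We call $V$ a \emph{neutral enlargement} of $W$ if the two streams have the same $X$, the stream $W$ is adapted to $V$, and
\begin{equation}\label{eq:imm}
\Law(W_{t+1}\mid\G_t)=\Law(W_{t+1}\mid\F_t).
\end{equation}
Iterating (\ref{eq:imm}) shows that it is equivalent to conditional independence of $\G_t$ and $W$ given $\F_t$. One says that $\F$ is \emph{immersed} in $\G$. A neutral enlargement is \emph{thin} if moreover $\G_t=\G_{t-1}\vee\sigma(W_t)$, so that it brings no fresh randomness of its own.

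\subsection{Higher order kernel mean embeddings}

Fix a window $\{0,\dots,T\}$ with $T\ge1$. Following \cite{salvi}, define
\begin{equation}\label{eq:kme}
M^0=(X_0,\dots,X_T),\qquad M^{j+1}_t=\E[\Sig(M^j)\mid\F_t]\quad(0\le t\le T),\qquad \mu^n_T(W)=\E\,\Sig(M^{n-1}).
\end{equation}
Then $\mu^n_T$ is the $n^{\text{th}}$ order KME, and $\D^n_T(W,W')=\norm{\mu^n_T(W)-\mu^n_T(W')}$ is the $n^{\text{th}}$ order MMD. As in \cite{hk,blo}, we allow $\F$ to be larger than the filtration generated by $X$.

For a finite stream we also set
\begin{equation}
p_t=\Prob(W_t=w\mid\F_{t-1})\big|_{w=W_t}.
\end{equation}
This process is the same for all finite encodings, because their symbols at time $t$ determine each other given $\F_{t-1}$. We write $\bar\mu^n_T$ and $\bar\D^n_T$ for the KMEs and MMDs of the augmented process $(X,p)$.

\section{Learnable invariants of filtrations}

\subsection{Invariance and learnability}\label{sec:def}

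Let $\mathcal{C}$ be a class of streams, and let $J$ map the laws of its members to a separable metric space. We call $J$ a \emph{learnable invariant} of $\mathcal{C}$ if it has two properties.
\begin{itemize}
\item $J(W)=J(W')$ whenever $W,W'\in\mathcal{C}$ are encodings of the same pair $(X,\F)$.
\item There are Borel maps $s_m$ such that $s_m(W_1,\dots,W_m)\to J(W)$ in probability for every $W\in\mathcal{C}$.
\end{itemize}
We assume no continuity, computability or rate of convergence. Neither property is restrictive on its own. The whole law of $W$ is learnable by the ergodic theorem, and the isomorphism class of $(X,\F)$ is invariant.

\subsection{A universally consistent estimator}\label{sec:est}

We estimate each conditional expectation in (\ref{eq:kme}) by kernel ridge regression, as in \cite{salvi}, but train each regression only on windows that have already ended. The predictions at one order become the targets at the next. App.~\ref{app:algo} defines the resulting estimator $\widehat\mu^n_T$, a function of $W_1,\dots,W_m$.

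\begin{theorem}\label{thm:est}
For every stream and all $n,T\ge1$,
\[
\E\norm{\widehat\mu^n_T-\mu^n_T}\to0\quad\text{as }m\to\infty .
\]
For every finite stream, the same holds for the corresponding estimator of $\bar\mu^n_T$.
\end{theorem}

The proofs of this and all later statements are in App.~\ref{app:proofs}. By Thm.~\ref{thm:est}, the whole family $(\mu^n_T)_{n,T}$, with the product topology, is a learnable invariant.

\subsection{Completeness of higher order kernel mean embeddings}\label{sec:real}

Our main result is that every other learnable invariant factors through this one.

\begin{theorem}\label{thm:real}
For two streams $W,W'$ the following are equivalent.
\begin{itemize}
\item[(i)] $J(W)=J(W')$ for every learnable invariant $J$ of the class of all streams.
\item[(ii)] $\D^n_T(W,W')=0$ for all $n,T\ge1$.
\item[(iii)] Some stream is a neutral enlargement of a copy of $W$ and of a copy of $W'$.
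\end{itemize}
\end{theorem}

\subsection{Finite alphabets and one-sided isomorphism}\label{sec:finite}

More can be learnt if the estimator only has to work on finite streams. The entropy $\E[-\log p_0]$ is one example. The KMEs of $(X,p)$ account for all of the gain.

\begin{theorem}\label{thm:finite}
For two finite streams $W,W'$ the following are equivalent.
\begin{itemize}
\item[(i)] $J(W)=J(W')$ for every learnable invariant $J$ of the class of finite streams.
\item[(ii)] $\bar\D^n_T(W,W')=0$ for all $n,T\ge1$.
\item[(iii)] Some finite stream is a thin neutral enlargement of a copy of $W$ and of a copy of $W'$.
\end{itemize}
\end{theorem}

Suppose that $X$ is constant. Two streams then encode the same filtration exactly when their one-sided shifts $W_{\le0}\mapsto W_{\le-1}$ are isomorphic, and $1/p_0$ is the Jacobian of this shift. So \emph{the higher order KMEs of the process $p$ are finitely observable, and every finitely observable invariant of one-sided isomorphism is a function of them}.

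\subsection{Enlargements that no test can detect}\label{sec:local}

The core of both theorems is the following statement. It involves only two filtrations and asks nothing of the estimator elsewhere.

\begin{theorem}\label{thm:local}
Let $V$ be a neutral enlargement of $W$, with filtrations $\G\supset\F$. Let $s_m$ be Borel maps into a separable metric space.
\begin{itemize}
\item[(a)] If $s_m\to a$ in probability on every encoding of $(X,\F)$, and $s_m\to b$ in probability on every encoding of $(X,\G)$, then $a=b$.
\item[(b)] If $W$ and $V$ are finite and the enlargement is thin, it suffices to assume convergence on finite encodings.
\end{itemize}
\end{theorem}

The proof repeats two moves. First we perturb an encoding of $\F$ so that it generates $\G$, in a way that is nearly invisible at the sample sizes used so far. At some larger sample size the estimator must then report $b$. Next we imitate the perturbation inside $\F$, using the past of $W$ as a source of pseudo-random numbers. Immersion allows this to be done without looking ahead. In the limit we obtain an encoding of $\F$ on which the estimator keeps reporting $b$. For real covariates the perturbation is hidden in remote digits. For finite alphabets there are no such digits, and we send it through a sparse side channel instead.

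\subsection{Mixing assumptions and independent sample paths}\label{sec:ext}

One might hope to learn more by assuming more than ergodicity. The following qualitative assumptions do not help.

\begin{theorem}\label{thm:classes}
Let $\mathcal{C}$ consist of the weakly mixing streams, of the mixing streams, of the factors of i.i.d.\ sequences, or of the streams $W_t=f(\xi_t,\xi_{t-1},\dots)$ with $\xi$ i.i.d. Every learnable invariant of $\mathcal{C}$ is a function of $(\mu^n_T)_{n,T}$. Every learnable invariant of the finite streams in $\mathcal{C}$ is a function of $(\bar\mu^n_T)_{n,T}$.
\end{theorem}

In the sampling model of \cite{salvi}, the horizon $T$ is fixed and one observes $m$ independent copies of $(W_0,\dots,W_T)$. Here $\F_t=\sigma(W_0,\dots,W_t)$, and an encoding is any process $(X,Z')$ that generates the same $\F_0,\dots,\F_T$. Learnable invariants are defined as before.

\begin{theorem}\label{thm:iid}
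In this model, on the class of laws under which $W_0$ has no atoms, $\mu^{T+1}_T$ is a learnable invariant and every learnable invariant is a function of it.
\end{theorem}

\subsection{Every order is needed}\label{sec:strict}

Hoover and Keisler \cite{hk} showed that their hierarchy is strict. A stationary example in the same spirit shows that our complete invariants cannot be truncated, even if all window lengths are kept.

\begin{theorem}\label{thm:strict}
For every $n\ge1$ there are finite streams $W,W'$ such that $\D^k_T(W,W')=0$ for all $k\le n$ and all $T$, but $\D^{n+1}_{2n+1}(W,W')>0$. The same holds for $\bar\D$, even with $X$ constant.
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Hypothesis testing on filtrations}

Let $W$ be a sequence of fair $\pm1$ coins, with $X$ constant. Colour the integers by independent fair bits, and let $V_t$ record the coin $W_t$ and the colour under the random walk with steps $W$. By recurrence, the past of the walk has visited every site. Hence $V$ is a thin neutral enlargement of $W$. The filtration of $W$ is standard, while that of $V$ is not \cite{hh}. Thm.~\ref{thm:local}(b) gives the following.

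\begin{corollary}
No test that is consistent on all finite streams decides whether the filtration is standard, or whether it is generated by an i.i.d.\ sequence.
\end{corollary}

Some exact hypotheses can nevertheless be tested. In particular, the continuity assertion in the theorem of Ornstein and Weiss does not carry over to filtrations.

\begin{proposition}\label{prop:disc}
The indicator of the hypothesis ``$p_0\le1/2$ almost surely'' is a learnable invariant of finite streams. It is not a continuous function of $(\bar\mu^n_T)_{n,T}$.
\end{proposition}

\subsection{Pricing American options}

Let $g$ be continuous, and let $v=\sup_\tau\E\,g(\tau,X_\tau)$, where $\tau$ ranges over the $\F$-stopping times in $\{0,\dots,T\}$.

\begin{corollary}\label{cor:price}
The price $v$ has an estimator of the form $F(\widehat\mu^{T+1}_T)$, with $F$ continuous, that is consistent for every stream.
\end{corollary}

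Thm.~\ref{thm:real} adds a converse for the distribution regression of \cite{salvi}. If a target depends only on $(X,\F)$ and is not a function of the higher order KMEs, then no other features make it learnable for all streams.

\subsection{Granger causality}

Let $V=(X,Z)$ be a stream with $X$ aperiodic. One says that $Z$ \emph{Granger-causes} $X$ if $\Law(X_1\mid V_{\le0})$ differs from $\Law(X_1\mid X_{\le0})$ with positive probability \cite{granger}. This notion can be recovered from invariance and consistency alone.

\begin{corollary}\label{cor:granger}
There is a consistent test that separates the encodings of $X$ with its own filtration from the encodings of $X$ with the filtration of $V$ if and only if $Z$ Granger-causes $X$.
\end{corollary}

\section{Conclusion}

We identified the information about a process and its filtration that can be extracted consistently from data, whatever the encoding. It is exactly the information in the higher order KMEs, taken of $X$ for real-valued data and of $(X,p)$ for finite-valued data. Each order contributes something new, and one kernel estimator recovers all of them from a single ergodic trajectory.

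\section{Future work}

We have not characterised which \emph{functions} of the KMEs are learnable. Continuous functions on the ambient product space are, and Prop.~\ref{prop:disc} shows that there are others. Our results also concern discrete time only. In continuous time, filtrations have local invariants such as martingale multiplicity, and it would be interesting to know when these play the role that $p$ plays here.

\appendix
\section*{\centering Appendix}

Part A defines the estimator and Part B contains the proofs.

\section{Algorithm}\label{app:algo}

Pasts take values in the compact metrizable space $E=(K\times[0,1])^{\mathbb{N}}$. On $E$ we use the kernel
\[
k(u,u')=\exp\Big(-\sum_i2^{-i}|u_i-u'_i|^2\Big).
\]
It is a Gaussian kernel composed with a continuous injection into a separable Hilbert space. Its RKHS $\mathcal{H}_k$ is therefore dense in $C(E)$ \cite[Thm.~2.2]{cs}. Let $\widehat W_{\le t}$ be the observed past $(W_t,\dots,W_1)$, padded with a fixed symbol. Let $\Pi_c$ be the projection onto the centred ball of radius $c$. Put $c_0=1+\max_{x\in K}|x|$ and $c_{j+1}=e^{(T+1)(1+2c_j)}$.

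For the window starting at $s\ge1$, set $\widehat M^0(s)=(X_s,\dots,X_{s+T})$. Let $s_1<\dots<s_i=s$ be the positive integers up to $s$ that are congruent to $s$ modulo $T$. For $0\le t\le T$ define
\begin{equation}\label{eq:ridge}
\widehat M^{j+1}_t(s)=\Pi_{c_{j+1}}\sum_{l<i}\alpha_l\,\Sig(\widehat M^j(s_l)),\qquad \alpha=(\mathbf{K}+\sqrt i\,\mathrm{Id})^{-1}\mathbf{k},
\end{equation}
where $\mathbf{K}_{l,l'}=k(\widehat W_{\le s_l+t},\widehat W_{\le s_{l'}+t})$ and $\mathbf{k}_l=k(\widehat W_{\le s_l+t},\widehat W_{\le s+t})$ for $l,l'<i$. The estimator is
\[
\widehat\mu^n_T=\frac1{m-T}\sum_{s=1}^{m-T}\Sig(\widehat M^{n-1}(s)).
\]
As in \cite{salvi}, inner products between these objects can be computed recursively from signature kernel Gram matrices.

For a finite stream, we first regress the indicator vector of $W_i$ on $\widehat W_{\le i-1}$ in the same way, using all earlier times and $c=1$. This needs only the Gram matrix $\mathbf{1}\{W_l=W_{l'}\}$, so the alphabet need not be known. Call the prediction $\widehat P_i$ and put $\widehat p_i=\widehat P_i(W_i)$. We then run the recursion with $(X,\widehat p)$ in place of $X$.

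\section{Proofs}\label{app:proofs}

\subsection{Consistency}

\begin{lemma}\label{lem:ridge}
Let $(\mathcal{A}_i)_{i\ge1}$ be a filtration and $H$ a separable Hilbert space. Let $u_i,\hat u_i\in E$ be $\mathcal{A}_i$-measurable. Let $y_i,\hat y_i\in H$ be $\mathcal{A}_{i+1}$-measurable, with norms at most $c$. Assume that
\begin{itemize}
\item the $u_i$ are identically distributed, and $\E[y_i\mid\mathcal{A}_i]=f^*(u_i)$ for a single Borel map $f^*$;
\item $\operatorname{dist}(\hat u_i,u_i)\to0$ uniformly, and $N^{-1}\sum_{i\le N}\E\norm{\hat y_i-y_i}^2\to0$.
\end{itemize}
Let $f_i$ minimise $L_i(f)=\sum_{l<i}\norm{f(\hat u_l)-\hat y_l}^2+\sqrt i\,\norm f^2$ over $\mathcal{H}_k\otimes H$, and put $z_i=\Pi_cf_i(\hat u_i)$. Then $N^{-1}\sum_{i\le N}\E\norm{z_i-f^*(u_i)}^2\to0$.
\end{lemma}

\begin{proof}
Write $v_i=L_i(f_i)$ and $e_i=\norm{f_i(\hat u_i)-\hat y_i}$. Since $k\le1$, we have $\norm{f(u)}\le\norm f$ for all $f$ and $u$. With $r=\norm{f-f_i}$, strong convexity of $L_i$ gives
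\[
L_{i+1}(f)\ge v_i+\sqrt i\,r^2+(e_i-r)_+^2\ge v_i+\frac{\sqrt i}{1+\sqrt i}\,e_i^2 .
\]
As $\norm{z_i-\hat y_i}\le\min(e_i,2c)$, it follows that $\norm{z_i-\hat y_i}^2\le v_{i+1}-v_i+4c^2/\sqrt i$. We sum over $i$ and use $v_1=0$ and $v_{N+1}\le L_{N+1}(f)$. For every fixed $f$ this yields
\[
\sum_{i\le N}\norm{z_i-\hat y_i}^2\le\sum_{i\le N}\norm{f(\hat u_i)-\hat y_i}^2+\sqrt{N+1}\,\norm f^2+8c^2\sqrt N .
\]
All summands are uniformly bounded and $f$ is uniformly continuous. Replacing $\hat y_i$ by $y_i$ and $f(\hat u_i)$ by $f(u_i)$ therefore changes the expectations of both sums by $o(N)$. Both $z_i$ and $f(u_i)$ are $\mathcal{A}_i$-measurable. Subtracting $\sum_i\E\norm{y_i-f^*(u_i)}^2$ from both sides and using orthogonality, we obtain
\[
\limsup_N\frac1N\sum_{i\le N}\E\norm{z_i-f^*(u_i)}^2\le\E\norm{f(u_1)-f^*(u_1)}^2 .
\]
The right side can be made arbitrarily small, because $\mathcal{H}_k$ is dense in $C(E)$.
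\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:est}]
Let $M^j(s)$ be the path (\ref{eq:kme}) for the window starting at $s$. By construction, $M^j(s)$ and $\widehat M^j(s)$ are $\F_{s+T}$-measurable and their entries have norm at most $c_j$. We show by induction on $j$ that
\begin{equation}\label{eq:ces}
\frac1m\sum_{s\le m}\E\norm{\widehat M^j(s)-M^j(s)}^2\to0 .
\end{equation}
For $j=0$ there is nothing to prove. In the augmented case, (\ref{eq:ces}) for $j=0$ follows from Lemma~\ref{lem:ridge} with $\mathcal{A}_i=\F_{i-1}$ and $y_i=\hat y_i$ the indicator vector of $W_i$.

For the inductive step, fix $t$ and a residue class $s_1<s_2<\cdots$ modulo $T$. Apply Lemma~\ref{lem:ridge} with
\[
\mathcal{A}_i=\F_{s_i+t},\quad u_i=W_{\le s_i+t},\quad \hat u_i=\widehat W_{\le s_i+t},\quad y_i=\Sig(M^j(s_i)),\quad \hat y_i=\Sig(\widehat M^j(s_i)).
\]
Its hypotheses hold by stationarity, (S1) and (\ref{eq:ces}). By the representer theorem, $z_i$ is given by (\ref{eq:ridge}). Summing over $t$ and over the $T$ residue classes gives (\ref{eq:ces}) for $j+1$.

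By (S1) and (\ref{eq:ces}), the estimator $\widehat\mu^n_T$ differs by $o(1)$ in $L^1$ from the average of the vectors $\Sig(M^{n-1}(s))$. This average converges to $\mu^n_T$ by the mean ergodic theorem.
\end{proof}

\subsection{The canonical process}\label{app:canon}

Define compact spaces $N_0=K$ and $N_{j+1}=K\times\mathcal{P}(N_j)$, and adapted processes
\[
I^0_t=X_t,\qquad I^{j+1}_t=\big(X_t,\Law(I^j_{t+1}\mid\F_t)\big).
\]
The continuous maps $\pi_0(x,\nu)=x$ and $\pi_{j+1}(x,\nu)=(x,(\pi_j)_*\nu)$ satisfy $\pi_j(I^{j+1}_t)=I^j_t$. So $I_t=(I^j_t)_{j\ge0}$ lies in the inverse limit $N_\infty$ of the spaces $N_j$. Each point $\iota\in N_\infty$ lists a consistent family of measures on the $N_j$, and hence defines a measure $\kappa(\iota)$ on $N_\infty$. By construction,
\begin{equation}\label{eq:kappa}
\Law(I_{t+1}\mid\F_t)=\kappa(I_t).
\end{equation}
Thus $I$ is a Markov chain whose kernel does not depend on the stream, and its filtration is immersed in $\F$. We call $I$ the \emph{canonical process}.

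For a finite stream we need a refinement. Carry out the construction with $(X,p)$ in place of $X$, and let $p(\iota)$ be the $p$-coordinate of $\iota$. Given $\F_{t-1}$, every possible value of $W_t$ that leads to $I_t=\iota$ has probability $p(\iota)$. The number of such values is therefore $\kappa(I_{t-1})(\{\iota\})/p(\iota)$. Let $L_t$ be the rank of $W_t$ among them, in a fixed ordering of the alphabet, and set $\bar I_t=(I_t,L_t)$. Then
\[
\Prob\big(\bar I_t=(\iota,l)\mid\F_{t-1}\big)=p(\iota)\qquad\text{for }1\le l\le\kappa(I_{t-1})(\{\iota\})/p(\iota).
\]
So $\bar I$ is again a Markov chain whose kernel does not depend on the stream, and its filtration is immersed in $\F$. In addition, $\bar I_t$ and $W_t$ determine each other given $\F_{t-1}$.

\begin{lemma}\label{lem:canon}
The law of $I^T_0$ is a continuous function of $\mu^{T+1}_T$. Consequently, $I$ and $I'$ have the same law under condition (ii) of Thm.~\ref{thm:real}, and $\bar I$ and $\bar I'$ have the same law under condition (ii) of Thm.~\ref{thm:finite}.
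\end{lemma}

\begin{proof}
Put $C_0=K^{T+1}$ and $C_{j+1}=\{\int\Sig\,dP:P\in\mathcal{P}(C_j)\}^T\times\Sig(C_j)$. These sets are compact, and $M^j\in C_j$. The entry $M^{j+1}_t$ is the mean embedding of $\Law(M^j\mid\F_t)$, and $M^{j+1}_T=\Sig(M^j)$. By (S2),
\begin{equation}\label{eq:decode}
M^j\text{ and }\Law(M^j\mid\F_t),\ 0\le t\le T,\text{ are continuous functions of }M^{j+1},
\end{equation}
and these functions do not depend on the stream. By induction on $j\le T$, both $(X_0,\dots,X_T)$ and $I^j_{T-j}$ are fixed continuous functions of $M^j$. By (S2), $\Law(M^T)$ is a continuous function of $\mu^{T+1}_T$. This proves the first claim.

Letting $T$ vary, we see that the KMEs determine $\Law(I_0)$. Stationarity and the transition kernels above then determine the law of the whole chain.
\end{proof}

\begin{lemma}\label{lem:join}
In both Thm.~\ref{thm:real} and Thm.~\ref{thm:finite}, (ii) implies (iii).
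\end{lemma}

\begin{proof}
In the finite case read $\bar I$ for $I$. By Lemma~\ref{lem:canon} we can couple $W$ and $W'$ so that $I=I'$ and the two streams are conditionally independent given $I$. This coupling is stationary, and $X=X'$. Put $V=(X,(Z,Z'))$, with filtration $\G$.

Given $W$, the law of $W'_{\le t}$ is its law given $I$. This depends only on $I_{\le t}$, because the filtration of $I$ is immersed in $\F'$. Since $I_{\le t}$ is $\F_t$-measurable, $\F$ is immersed in $\G$. By symmetry, so is $\F'$.

In the finite case, $W'_t$ is a function of $(W'_{\le t-1},I_t)$, and $I_t$ is a function of $W_{\le t}$. Hence $\G_t=\G_{t-1}\vee\sigma(W_t)$, and likewise for $W'$.

It remains to make $V$ ergodic. Almost every ergodic component has the same two marginals, since these are ergodic. It also satisfies the almost sure functional identities above. Let $\mathcal{I}$ be the invariant $\sigma$-algebra of $V$, which is contained in $\G_0$. For bounded Borel $f$, write $\E[f(W_1)\mid\F_0]=\tilde f(W_{\le0})$. By (\ref{eq:imm}),
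\[
\E\big[(f(W_1)-\tilde f(W_{\le0}))\,g(V_{\le0})\mid\mathcal{I}\big]=0
\]
for every bounded Borel $g$. Letting $f$ and $g$ run through countable determining families shows that (\ref{eq:imm}) holds in almost every component. The same applies to $W'$. Any such component is the required stream, and it is aperiodic because $W$ is.
\end{proof}

\subsection{Three coding lemmas}

On each standard Borel space we fix a refining sequence of finite Borel partitions that separates points. Let $q_r(u)$ be the cell of $u$ in the $r^{\text{th}}$ partition. By aperiodicity, for every stream $W$ and every finite set $A$ of times,
\begin{equation}\label{eq:cells}
\Prob\big(\text{the cells }q_r(W_{\le t}),\ t\in A,\text{ are distinct}\big)\to1\quad\text{as }r\to\infty .
\end{equation}

A \emph{seed} is a random variable $\Theta$ independent of the streams under consideration. A \emph{random code} of $W$ is a process $B_t=b(\Theta,W_{\le t})$ with $b$ Borel. For each value of the seed, $(W,B)$ is then an encoding of $(X,\F)$, with covariate $(Z,B)$. Laws are averaged over the seeds. Two laws are \emph{$\eps$-close} if they differ by at most $\eps$ on every event. We write $B_{1:m}=(B_1,\dots,B_m)$.

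\begin{lemma}[Imitation]\label{lem:imit}
Let $V$ be a neutral enlargement of $W$, and let $C$ be a random code of $V$ with a finite alphabet. For all $m\ge1$ and $\eps\in(0,1]$ there is a random code $C'$ of $W$, with the same alphabet, such that the laws of $(W,C_{1:m})$ and $(W,C'_{1:m})$ are $\eps$-close.
\end{lemma}

\begin{proof}
Let $\Theta$ be the seed of $C$. By immersion, the law of $C_k$ given $(\Theta,W,C_0,\dots,C_{k-1})$ depends on $W$ only through $W_{\le k}$. We sample from these conditional laws one after another, using independent uniform variables $u_0,u_1,\dots$. This gives Borel maps $g_k$ such that
\[
\big(g_k(\Theta,W_{\le k},u_0,\dots,u_k)\big)_{k\ge0}
\]
has the same joint law with $(\Theta,W)$ as $(C_k)_{k\ge0}$.

To make the sampler stationary, we restart it at rare times. Put $\beta=\eps/(3m)$, and choose $L\ge m$ with $(1-\beta)^{L-m}\le\eps/3$. Let $\zeta_t=(u_t,\eta_t)$ be i.i.d.\ and independent of everything else, where $u_t$ is uniform and $\eta_t$ is an independent Bernoulli$(\beta)$ variable. If $\tau$ is the last time in $[t-L,t]$ with $\eta_\tau=1$, set
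\[
C^\zeta_t=g_{t-\tau}(\Theta,W_{\le t},u_\tau,\dots,u_t).
\]
If there is no such time, use a fixed symbol. With probability at least $1-2\eps/3$ there is a restart in $[m-L,0]$ and none in $[1,m]$. Given any such $\eta$, the pair $(W,C^\zeta_{1:m})$ has exactly the law of $(W,C_{1:m})$, by stationarity. So these two laws are $2\eps/3$-close.

Finally, attach an independent copy of $\zeta_0$ to each cell of the $r^{\text{th}}$ partition, and add these copies to the seed. Define $C'$ like $C^\zeta$, with $\zeta_t$ replaced by the copy attached to $q_r(W_{\le t})$. Then $C'$ is a random code of $W$. Given $W$, on the event in (\ref{eq:cells}) with $A=[1-L,m]$, the copies used for $C'_{1:m}$ are i.i.d. For large $r$, the replacement therefore changes the law by at most $\eps/3$.
\end{proof}

\begin{lemma}[Hashing]\label{lem:hash}
For every stream $V$, every $m$ and every $\eps>0$ there is a random code $Y_t=h(\Theta,V_{\le t})$ with values in $\{0,1\}^{\mathbb{N}}$ and the following properties.
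\begin{itemize}
\item[(a)] The map $h(\Theta,\cdot)$ is almost surely injective.
\item[(b)] For every $N$, the law of $Y_{1:N}$ given $V$ is almost surely absolutely continuous with respect to the uniform measure.
\item[(c)] The law of $(V,Y_{1:m})$ is $\eps$-close to the product of $\Law(V)$ and the uniform measure.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose the $r^{\text{th}}$ partition has $n_r$ cells. Give each of them an independent uniform binary word of length $2\lceil\log_2n_r\rceil+r$. Let $h(\Theta,u)$ be the concatenation of the words of $q_r(u)$ for $r\ge r_0$.

The probability that some two cells of level $r$ share a word is at most $2^{-r}$. By Borel--Cantelli, the words of level $r$ are distinct for all large $r$, which gives (a). The pasts $V_{\le1},\dots,V_{\le N}$ lie in distinct cells from some level on. Given $V$, the digits of $Y_{1:N}$ from that level on are fair, mutually independent, and independent of the finitely many earlier digits. This gives (b). If the first $m$ pasts already lie in distinct cells at level $r_0$, then $Y_{1:m}$ is exactly uniform given $V$. So (c) follows from (\ref{eq:cells}) when $r_0$ is large.
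\end{proof}

\begin{lemma}[Side channel]\label{lem:side}
Let $W$ be a finite stream. Let $V$ be a finite-valued process such that $(W,V)$ is stationary and ergodic, and $V_0=g(V_{\le-1},W_{\le0})$ for some Borel map $g$. Let $R$ be a Borel set with $\rho=\Prob(W_{\le0}\in R)>0$, and call $t$ a \emph{slot} if $W_{\le t}\in R$. Then there is a process $C$, adapted to $(W,V)$ and with values in $\{0,1,\#,\varnothing\}$, such that $V_{\le0}$ is a function of $W_{\le0}$ and of the values of $C$ at the slots $t\le0$.
\end{lemma}

\begin{proof}
\emph{Messages.} Let $\delta>0$. By martingale convergence there are $L\ge1$ and a Borel map $g_L$ with
\[
\Prob\big(V_0\ne g_L(V_{-L},\dots,V_{-1},W_{\le0})\big)\le\delta .
\]
Choose a Borel set $\Gamma$ with $0<\Prob(W_{\le0}\in\Gamma)\le\delta/L$, and call $t$ an \emph{anchor} if $W_{\le t}\in\Gamma$. Call $t$ \emph{marked} if one of $t-L+1,\dots,t$ is an anchor, or if $g_L$ mispredicts $V_t$. The probability $q$ of being marked lies in $(0,2\delta]$.

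At each marked time $t$ we issue a message. It consists of one bit saying whether $t$ is an anchor, the value $V_t$ in a fixed number $\ell$ of bits, the binary expansion of the distance $\gamma_t$ to the previous marked time, and the end symbol $\#$. Let $a_t$ be its length, with $a_t=0$ at unmarked times. By Kac's lemma, $\E[\gamma_0\mid0\text{ is marked}]=1/q$. By Jensen's inequality,
\[
\E a_0\le q\big(\ell+3+\log_2(1/q)\big).
\]
We choose $\delta$ so small that $\E a_0<\rho$.

\emph{Transmission.} The messages join a queue, which sends one symbol at each slot. Let $\chi_t$ be the indicator that $t$ is a slot, and put
\[
Q_t=\max_{s\le t}\sum_{u=s+1}^t(a_u-\chi_u).
\]
This process is adapted, it is finite by the ergodic theorem, and $Q_t=(Q_{t-1}+a_t-\chi_t)_+$. Concatenate all messages issued up to time $t$ into a left-infinite string. If $t$ is a slot and $Q_{t-1}+a_t\ge1$, let $C_t$ be the symbol in position $Q_{t-1}+a_t$ from the right of this string. Otherwise let $C_t=\varnothing$. By the recursion for $Q$, the symbols of $C_{\le t}$ other than $\varnothing$ spell the string with its last $Q_t$ symbols removed.

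Call a slot \emph{idle} if $C_t=\varnothing$. At an idle slot, $Q_t=0$. Idle slots have positive probability, since otherwise $Q_t=Q_0+\sum_{u=1}^t(a_u-\chi_u)$ would tend to $-\infty$. By ergodicity there is a last idle slot $\sigma\le0$.

\emph{Decoding.} From $W_{\le0}$ we know all slots and anchors up to time $0$. From the values of $C$ at the slots we find $\sigma$, and we read, in order, all messages issued up to time $\sigma$. The last of these that carries the anchor bit was issued at the last anchor $\le\sigma$. The distances $\gamma$ then give the dates of all the others.

At any anchor $s\le\sigma-L$, the values $V_s,\dots,V_{s+L-1}$ appear in the messages. Each later value up to time $\sigma$ either appears in a message or is given by $g_L$. Anchors occur at arbitrarily negative times, so this recovers $V_{\le\sigma}$. Finally, $g$ gives $V_{\sigma+1},\dots,V_0$.
\end{proof}

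\subsection{Undetectable enlargements and completeness}

Write $\eps_k=2^{-k}$, and let $d$ be the metric on the range of the maps $s_m$. A \emph{fresh} seed is one that is independent of all earlier seeds.

\begin{proof}[Proof of Thm.~\ref{thm:local}(a)]
Let $(U_t)$ be i.i.d.\ uniform on $\{0,1\}^{\mathbb{N}}$ and independent of everything else. Juxtaposition denotes concatenation of words at each time. We construct integers $m_0<m_1<\cdots$ and random codes $B^k$ of $W$. The values of $B^k$ are binary words of a fixed finite length, and $B^{k+1}_t$ properly extends $B^k_t$. Let $\lambda_k$ be the law of $(W,B^kU)$. We start with $m_0=1$ and the empty word.

\emph{Perturbation.} Given $B^k$ and $m_k$, take $Y$ from Lemma~\ref{lem:hash}, with parameters $m_k,\eps_k$ and a fresh seed. Let $\nu_k$ be the law of $(W,B^kY)$. By part (c) of the lemma, $\nu_k$ and $\lambda_k$ are $\eps_k$-close on the times $1,\dots,m_k$. By part (a), for almost all seeds $Y_t$ determines $V_{\le t}$, so that $(W,B^kY)$ is an encoding of $(X,\G)$. By dominated convergence over the seeds, we can choose $m_{k+1}>m_k$ with
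\begin{equation}\label{eq:fool}
\nu_k\big(d(s_{m_{k+1}},b)>\eps_k\big)\le\eps_k .
\end{equation}

\emph{Imitation.} Let $C_t$ consist of the first $\ell\ge1$ digits of $Y_t$. By part (b), the law of $(W,Y_{1:m_{k+1}})$ has a density with respect to the product of $\Law(W)$ and the uniform measure. The conditional expectation of this density, given $W$ and the first $\ell$ digits at each time, is the density of $(W,(CU)_{1:m_{k+1}})$. By martingale convergence in $L^1$, the two laws are $\eps_k$-close for large $\ell$.

Fix such an $\ell$. Take $C'$ from Lemma~\ref{lem:imit} with parameters $m_{k+1},\eps_k$, and set $B^{k+1}=B^kC'$. The seeds of $Y$ and $C'$ are independent of the seed of $B^k$, so prefixing $B^k$ preserves both estimates. Hence $\lambda_{k+1}$ and $\nu_k$ are $2\eps_k$-close on the times $1,\dots,m_{k+1}$. In particular, $\lambda_{k+1}$ and $\lambda_k$ are $3\eps_k$-close on the times $1,\dots,m_k$.

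\emph{The limit.} Let $B_t\in\{0,1\}^{\mathbb{N}}$ be the common extension of the words $B^k_t$, and let $\lambda$ be the law of $(W,B)$. On an event that involves only finitely many digits, $\lambda_j$ equals $\lambda$ for all large $j$. Such events form a generating algebra. So $\lambda$ and $\lambda_{k+1}$ are within $\sum_{j>k}3\eps_j=3\eps_k$ on the times $1,\dots,m_{k+1}$. With (\ref{eq:fool}) this gives
\[
\lambda\big(d(s_{m_{k+1}},b)>\eps_k\big)\le6\eps_k .
\]
Thus $s_{m_k}\to b$ in $\lambda$-probability. But $B$ is a random code of $W$, so $s_m\to a$ in $\lambda$-probability, again by dominated convergence. Therefore $a=b$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:local}(b)]
We construct $m_0<m_1<\cdots$ and random codes $B^k$ of $W$, all with the alphabet $\{0,1,\#,\varnothing\}$. We start with $m_0=1$ and $B^0\equiv\varnothing$.

Given $B^k$ and $m_k$, choose $R$ with $0<\Prob(W_{\le0}\in R)\le\eps_k/m_k$. Since the enlargement is thin, Lemma~\ref{lem:side} applies and gives a process $C$. Let $\widetilde B$ equal $C$ at the slots and $B^k$ elsewhere. For every value of the seed, $(W,\widetilde B)$ is a finite encoding of $(X,\G)$. So we can choose $m_{k+1}>m_k$ such that (\ref{eq:fool}) holds for the law $\nu_k$ of $(W,\widetilde B)$.

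Take $C'$ from Lemma~\ref{lem:imit}, with parameters $m_{k+1},\eps_k$ and a fresh seed. Let $B^{k+1}$ equal $C'$ at the slots and $B^k$ elsewhere. The slots are determined by $W$. So the law of $(W,B^{k+1})$ is $\eps_k$-close to $\nu_k$ on the times $1,\dots,m_{k+1}$. Moreover, $\Prob(B^{k+1}_0\ne B^k_0)\le\eps_k/m_k$.

By Borel--Cantelli, $B^k$ converges almost surely to a random code $B$ of $W$ with the same alphabet. It satisfies
\[
\Prob\big(B_{1:m_{k+1}}\ne B^{k+1}_{1:m_{k+1}}\big)\le m_{k+1}\sum_{j>k}\frac{\eps_j}{m_j}\le\eps_k .
\]
On $(W,B)$ we therefore have $\Prob(d(s_{m_{k+1}},b)>\eps_k)\le3\eps_k$. For almost all seeds, $(W,B)$ is a finite encoding of $(X,\F)$, so also $s_m\to a$ in probability. Hence $a=b$.
\end{proof}

\begin{proof}[Proof of Thms.~\ref{thm:real} and \ref{thm:finite}]
By Thm.~\ref{thm:est} the KMEs are learnable invariants, so (i) implies (ii). By Lemma~\ref{lem:join}, (ii) implies (iii). If $V$ is as in (iii) and $J$ is a learnable invariant, then Thm.~\ref{thm:local} gives $J(W)=J(V)=J(W')$.
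\end{proof}

\subsection{Mixing assumptions and independent sample paths}

\begin{proof}[Proof of Thm.~\ref{thm:classes}]
Each of the four classes consists of weakly mixing streams. Each is closed under independent products and contains every stream adapted to one of its members. In particular it contains all encodings of its members. Let $W,W'$ be members with the same KMEs. By Lemma~\ref{lem:canon}, their canonical processes $I$ (or $\bar I$ in the finite case) have the same law.

If this process is not aperiodic, then it is constant, by weak mixing. The coupling in Lemma~\ref{lem:join} is then the independent product. It lies in the class, and Thm.~\ref{thm:local} gives $J(W)=J(W')$.

Now suppose it is aperiodic. In the real-valued case, $(X,I)$ is a stream in the class, and $W$ and $W'$ are neutral enlargements of copies of it. Thm.~\ref{thm:local}(a) gives the claim. In the finite case we argue in the same way with Thm.~\ref{thm:local}(b), once we have found a \emph{finite} stream that generates the filtration of $\bar I$.

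Given $\bar I_{t-1}$, the variable $\bar I_t$ has a bounded number of possible values. Let $\Lambda_t$ be its rank among them, in a fixed Borel ordering. Given $\F_{t-1}$, the variables $\Lambda_t$ and $W_t$ determine each other. Choose a Borel set $A$ such that $\Prob(\bar I_{\le0}\in A)$ is irrational. Then
\[
W^\circ_t=\big(X_t,(\Lambda_t,\mathbf{1}_A(\bar I_{\le t}))\big)
\]
is aperiodic, and hence a finite stream. Put $V^r_t=q_r(\bar I_{\le t})$, and let $\mathcal{B}\subset\F_{-1}$ be generated by $(W^\circ,V^r)_{\le-1}$. Write $\mathrm{H}$ for conditional entropy and $\mathrm{h}$ for the entropy rate. The finite-valued process $(W^\circ,V^r)$ is a factor of $W$, so
\[
\mathrm{h}(W)\ge\mathrm{h}(W^\circ,V^r)=\mathrm{H}(W^\circ_0\mid\mathcal{B})+\mathrm{H}(V^r_0\mid\mathcal{B},W^\circ_0).
\]
The first term on the right is at least $\mathrm{H}(\Lambda_0\mid\F_{-1})=\mathrm{H}(W_0\mid\F_{-1})=\mathrm{h}(W)$. So the second term vanishes, and Lemma~\ref{lem:side} applies to $W^\circ$ and $V^r$.

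Apply it for every $r$, with pairwise disjoint slot sets $R_r$. Let $C$ equal the $r^{\text{th}}$ resulting process at the $R_r$-slots, and $\varnothing$ elsewhere. The finite stream $(W^\circ,C)$ is adapted to $\bar I$ and its past determines every $V^r_0$. It therefore generates the filtration of $\bar I$. It is a fixed function of $\bar I$ and has $\Lambda$ as a coordinate. Hence both $W$ and $W'$ are thin neutral enlargements of copies of it.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:iid}]
For learnability, use (\ref{eq:ridge}) with sample paths in place of windows. Apply Lemma~\ref{lem:ridge} with $\mathcal{A}_i$ generated by the first $i-1$ paths and by the $i^{\text{th}}$ path up to time $t$. The law of large numbers replaces the ergodic theorem.

For the converse, put $I_t=I^{T-t}_t$. Then $I_t=(X_t,\Law(I_{t+1}\mid\F_t))$ for $t<T$. So the filtration of $I$ is immersed in $\F$, and the law of $(I_0,\dots,I_T)$ is determined by that of $I_0$. By the proof of Lemma~\ref{lem:canon}, it is determined by $\mu^{T+1}_T$. If two processes share this KME, the conditionally independent coupling of Lemma~\ref{lem:join} is a common neutral enlargement $V$.

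The proof of Thm.~\ref{thm:local}(a) uses only Lemmas~\ref{lem:imit} and \ref{lem:hash}. Replace ``the times $1,\dots,m$'' by ``the first $m$ sample paths'', all coded with the same seed. It suffices to check the two lemmas in this form. Since $W_0$ has no atoms, different sample paths have different pasts at every time. So the proof of Lemma~\ref{lem:hash} applies, with independent words for each $t\in\{0,\dots,T\}$. In Lemma~\ref{lem:imit}, the coded paths are i.i.d.\ given $\Theta$, and each can be sampled with $g_0,\dots,g_T$ without restarts. We attach the vector $(u_0,\dots,u_T)$ to the cell $q_r(W_0)$. The $m$ paths use distinct cells with probability tending to one as $r\to\infty$.
\end{proof}

\subsection{Strictness of the hierarchy and applications}

\begin{proof}[Proof of Thm.~\ref{thm:strict}]
Let $\xi^{j,b}_u$ and $\eta_u$ be independent fair bits, for $u\in\mathbb{Z}$, $0\le j<n$ and $b\in\{0,1\}$. Fix $a\in\{0,1\}$ and put $\sigma^n_t=a$. For $j=n-1,\dots,0$ define
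\[
\sigma^j_t=\xi^{j,b}_{t-2j-b},\qquad\text{where }b=\sigma^{j+1}_t .
\]
So each bit decides whether the bit below it is revealed one step early. Let $X_t=\sigma^0_t$, and let $Z_t$ consist of all the bits $\xi^{j,b}_t$ together with $\sigma^0_{t-1}\eta_t$. Then $p_t=4^{-n}2^{-\sigma^0_{t-1}}$. The streams $W$ and $W'$ correspond to $a=0$ and $a=1$. The argument below applies both to the KMEs of $X$ and, with $X$ replaced by a constant, to those of $p$.

Write $\sigma^{\le j}=(\sigma^i_t)_{i\le j,\,t\in\mathbb{Z}}$, and let $j<n$. Given $\F_u$, the entries of $\sigma^{\le j}$ with $t-2i-\sigma^{i+1}_t\le u$ are known, and the others are independent fair bits. So $\Law(\sigma^{\le j}\mid\F_u)$ is a function of $\sigma^{\le j+1}$, and this function does not depend on $a$. By induction, on every window $M^j$ is a function of $\sigma^{\le j}$ that does not depend on $a$. For both values of $a$, the array $\sigma^{\le n-1}$ consists of independent fair bits. Hence the KMEs of orders $1,\dots,n$ agree.

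On the other hand,
\[
\sigma^{j+1}_t=\big(2\,\E[\sigma^j_t\mid\F_{t-2j-1}]-1\big)^2 .
\]
Take $t=2n$ and $T=2n+1$. Then $\sigma^0_t$ is a function of $M^0$. By (\ref{eq:decode}) and induction, $\sigma^j_t$ is a function of $M^j$ that does not depend on $a$. In particular, $a=\sigma^n_t$ can be read off $M^n$. So the two laws of $M^n$ differ, and by (S2) so do the KMEs of order $n+1$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:disc}]
Let $P_t=\Law(W_t\mid\F_{t-1})$, let $\widehat P_t$ be its estimate from App.~\ref{app:algo}, and put
\[
\Delta_t=\sum_w\big(\widehat P_t(w)-\tfrac12\big)_+\big(\mathbf{1}\{W_t=w\}-\tfrac12\big).
\]
Since $\norm{\widehat P_t}\le1$, we have $|\Delta_t|\le1$. The average of $\Delta_1,\dots,\Delta_m$ therefore differs by $O(m^{-1/2})$ in $L^2$ from the average of the conditional means
\[
\E[\Delta_t\mid\F_{t-1}]=\sum_w\big(\widehat P_t(w)-\tfrac12\big)_+\big(P_t(w)-\tfrac12\big).
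\]
If $p_0\le1/2$ almost surely, these means are nonpositive. Otherwise, by Lemma~\ref{lem:ridge} and the ergodic theorem, their average tends in probability to $\E\sum_w(P_0(w)-\frac12)_+^2>0$. Comparing the average of the $\Delta_t$ with $m^{-1/3}$ thus gives a consistent test.

Now take i.i.d.\ coins with bias $\theta\downarrow1/2$ and constant $X$. Then $p_t\to1/2$ uniformly, so by (S1) all KMEs converge to those of the fair coin. The indicator is $0$ for $\theta>1/2$ and $1$ for $\theta=1/2$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:price}]
By backward induction, the Snell envelope at time $T-j$ is a fixed continuous function of $I^j_{T-j}$. By the proof of Lemma~\ref{lem:canon}, $v$ is then a continuous function of $\mu^{T+1}_T$ on the compact set $\{\int\Sig\,dP:P\in\mathcal{P}(C_T)\}$. Let $F$ be a Tietze extension of this function, and apply Thm.~\ref{thm:est}.
\end{proof}

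\begin{proof}[Proof of Cor.~\ref{cor:granger}]
Let $W=(X,0)$. If $Z$ does not Granger-cause $X$, then $V$ is a neutral enlargement of $W$, and Thm.~\ref{thm:local}(a) rules out a consistent test. If it does, then $I^1_0$ is a function of $X_{\le0}$ for $W$ but not for $V$. The two canonical processes then have different laws, so $\mu^n_T(W)\ne\mu^n_T(V)$ for some $n,T$ by Lemma~\ref{lem:canon}. By Thm.~\ref{thm:est}, choosing whichever of these two points is nearer to $\widehat\mu^n_T$ is a consistent test.
\end{proof}

\end{document}
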